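# Jointly Sparse Recovery from Linear and Magnitude-Only Measurements: A Channel-Independent Trade-off and a Converse for Stable Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of $L$ complex signals with a common support of size $k$. Each signal is observed through the same $m_1$ linear measurements. Each of $m_2$ further measurements returns one magnitude, the root-sum-of-squares over all $L$ signals. For $k\le m_1\le 2k-2$ and $2m_1+m_2\ge 4k-2$, we construct matrices that give exact recovery for every $L$, with error proportional to the square root of the noise level. For large $L$, generic complex matrices need a number of magnitudes at least quadratic in $2k-m_1$.

We also prove a converse for stable recovery. If $\max(2m_1,1)+m_2\le 4k-4$, the Hölder exponent of recovery is at most $1/4$ for $L\ge2$, for all matrices once the signals are long enough. It is at most $1/3$ for $L=1$, for all systems with independent rows and a column without zeros. Under these assumptions, the trade-off for square-root stability is determined to within one magnitude.

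**Index Terms:** joint sparsity; sparse phase retrieval; stability; Cauchy matrices; Borsuk–Ulam theorem

## I. Introduction

Let $\mathbf x\in\mathbb C^n$ have at most $k$ non-zero entries, where $k\ge2$ and $n\ge 2k$ throughout.

Exactly $2k$ linear measurements are needed to determine every such signal, and Vandermonde matrices attain this number [2]. With magnitudes alone, $4k-2$ generic measurements suffice up to global phase [3]. Akçakaya and Tarokh [1] connected these results through the mixed system

$$\mathbf r=\mathbf{Bx},\qquad \mathbf y=|\mathbf{Cx}|, \tag{1}$$

with $\mathbf B\in\mathbb C^{m_1\times n}$ and $\mathbf C\in\mathbb C^{m_2\times n}$. Their sufficient condition for generic matrices is $\max(2m_1,1)+m_2\ge4k-1$. Thus two magnitudes make up for each missing linear measurement. If $m_1<k$, uniqueness must be understood up to global phase, since $\mathbf B$ then annihilates a non-zero $k$-sparse vector.

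The factor two comes from a count of dimensions, which need not bind a designed system. In affine phase retrieval, for example, special designs use fewer measurements than the generic bounds [5], [6]. For $m_1=0$, restricting to one support and applying [4] gives the converse $m_2\ge4k-O(\log k)$. For $m_1\ge k$ this argument gives nothing, because $\mathbf B$ alone can be injective on each support. In that range we know of no published converse beyond $m_1+m_2\ge2k$.

The count can be tested further with jointly sparse signals. Let $\mathbf X\in\mathbb C^{n\times L}$ have at most $k$ non-zero rows, and observe

$$\mathbf R=\mathbf{BX},\qquad \mathbf y=|\mathbf{CX}|, \tag{2}$$

where $|\cdot|$ now denotes the vector of Euclidean row norms. This describes a detector that adds the energies of $L$ channels, and it reduces to (1) when $L=1$. Linear measurements alone still require $2k$ rows in the worst case [7]. Each missing row now represents $2L$ real numbers, while each magnitude supplies only one.

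In this note, we show that two magnitudes per missing row nevertheless suffice for every $L$, provided $m_1\ge k$ and the matrices are designed. We then show that, under the assumptions of Theorem 2, no design improves this rate while keeping square-root stability, even for $L=1$. Section II contains the statements and Section III the proofs.

## II. Main Results

Write $d=2k-m_1$ for the number of missing linear measurements, and $\mathbf A=[\mathbf B^T,\mathbf C^T]^T$. All norms are Euclidean or Frobenius. Set

$$\Delta(\mathbf X,\mathbf Z)=\|\mathbf B(\mathbf X-\mathbf Z)\|+\big\||\mathbf{CX}|-|\mathbf{CZ}|\big\|.$$

We call the system *$\alpha$-stable* if there is a constant $K$ such that

$$\|\mathbf X-\mathbf Z\|\le K\,\Delta(\mathbf X,\mathbf Z)^\alpha \tag{3}$$

for all $\mathbf X,\mathbf Z$ of norm at most one with at most $k$ non-zero rows. Equivalently, some decoder has worst-case error $O(\eta^\alpha)$ on these signals under noise of size $\eta$. By scaling, (3) implies exact noiseless recovery of every signal with at most $k$ non-zero rows.

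### Theorem 1

*Let $k\le m_1\le2k-2$ and $2m_1+m_2\ge4k-2$. There are real matrices $\mathbf B,\mathbf C$ for which (2) is $1/2$-stable for every $L\ge1$. The matrices and the constant $K$ do not depend on $L$.*

The converse makes no genericity assumption.

### Theorem 2

*(a) Let $L=1$. Suppose that $\mathbf A$ has linearly independent rows and a column with no zero entry. If $\max(2m_1,1)+m_2\le4k-4$, the system is not $\alpha$-stable for any $\alpha>1/3$, even if the error is measured up to global phase.*

*(b) Let $L\ge2$ and $m_1\le2k-2$. Suppose that $\mathbf C$ has a column with no zero entry, or that $n>2^{m_2}(2k-2)$. Then the system is not $\alpha$-stable for any $\alpha>1/2$. If also $2m_1+m_2\le4k-4$, it is not $\alpha$-stable for any $\alpha>1/4$.*

Hence, for $k\le m_1\le2k-2$, every $L\ge2$ and all large $n$, the least number of magnitudes that allows $1/2$-stability is $2d-3$ or $2d-2$. The same holds for $L=1$ among the systems in (a). Theorem 1 also has the best possible exponent in the setting of (b).

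Generic matrices fall short of Theorem 1 by an unbounded factor.

### Theorem 3

*Let $k\le m_1\le2k-2$, and let every $k$ columns of $\mathbf B$ be independent. Suppose that $m_2\le2q(d-q)$ for an integer $1\le q\le\min(L,d-1)$. Then, for almost every complex $\mathbf C$, two distinct signals with at most $k$ non-zero rows have the same measurements (2). In particular, for $L\ge\lfloor d/2\rfloor$, generic matrices need more than $2\lfloor d^2/4\rfloor$ magnitudes.*

These results leave some questions open. Theorem 2 concerns stability, and does not exclude injective systems with smaller exponents. The case $2m_1+m_2=4k-3$ is not settled in general. The construction uses rapidly growing nodes, and we claim neither a moderate value of $K$ nor an efficient decoder.

## III. Proofs of the Main Results

### A. Notation

For $\mathcal T\subset\{1,\dots,n\}$, let $\mathbb C^{\mathcal T}$ be the space of vectors supported on $\mathcal T$. Let $\mathbf e_s$ be the $s$th standard basis vector, $\mathbf c_s$ the $s$th column of $\mathbf C$, and $\circ$ the entrywise product. Define the real-bilinear map

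$$F(\mathbf u,\mathbf v)=\operatorname{Re}\big(\overline{\mathbf{Cu}}\circ\mathbf{Cv}\big)\in\mathbb R^{m_2}.$$

With squares taken entrywise,

$$|\mathbf{Cx}|^2-|\mathbf{Cz}|^2=F(\mathbf x-\mathbf z,\mathbf x+\mathbf z). \tag{4}$$

For several channels, (4) is summed over the columns.

### B. Proof of Theorem 1

It suffices to take $m_2=2d-2$. Let $t_i=-i$ for $1\le i\le m_2$, and $P(t)=\prod_i(t-t_i)$. We use the Vandermonde and Cauchy matrices

$$B_{ij}=b_j^{\,i-1},\qquad C_{ij}=\frac1{t_i-b_j}. \tag{5}$$

The real nodes $b_j$ are chosen below. They will be algebraically independent over $\mathbb Q$, with $b_1\ge1$ and $b_{j+1}\ge2b_j$.

These matrices have no zero entries. A non-trivial combination of their rows samples a non-zero rational function with fewer than $m_1+m_2$ zeros. They therefore belong to the class in Theorem 2(a) when $n\ge m_1+m_2$.

Call a pair $(\mathcal I,\mathcal J)$ of $k$-element supports *certified* if some $\boldsymbol\lambda\in\mathbb R^{m_2}$ satisfies

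$$\boldsymbol\lambda^T\big(|\mathbf{Cx}|^2-|\mathbf{Cz}|^2\big)\ge\|\mathbf x-\mathbf z\|^2 \tag{6}$$

for all $\mathbf x\in\mathbb C^{\mathcal I}$ and $\mathbf z\in\mathbb C^{\mathcal J}$ with $\mathbf{Bx}=\mathbf{Bz}$.

The theorem follows if every pair is certified. To see this, let $\mathbf X,\mathbf Z$ have norm at most one and row supports in $\mathcal I,\mathcal J$. Project each pair of corresponding columns orthogonally onto the subspace $\{\mathbf{Bx}=\mathbf{Bz}\}$ of $\mathbb C^{\mathcal I}\times\mathbb C^{\mathcal J}$. The resulting pair $(\mathbf X',\mathbf Z')$ has norm at most $\sqrt2$ and lies within $O(\Delta)$ of $(\mathbf X,\mathbf Z)$, where $\Delta=\Delta(\mathbf X,\mathbf Z)$. Summing (6) over the columns gives

$$\|\mathbf X'-\mathbf Z'\|^2\le\boldsymbol\lambda^T\big(|\mathbf{CX}'|^2-|\mathbf{CZ}'|^2\big)=O(\Delta).$$

Since $\Delta$ is bounded and there are finitely many supports, (3) holds with $\alpha=1/2$. None of the constants depends on $L$.

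Now fix a pair. Put $\mathcal S=\mathcal I\cap\mathcal J$, $\mathcal T=\mathcal I\cup\mathcal J$, $l=|\mathcal S|$ and $h=d-l$. Write

$$f_{\mathbf x}(t)=\sum_j\frac{x_j}{t-b_j},\qquad Q_{\mathcal T}(t)=\prod_{j\in\mathcal T}(t-b_j),$$

so that $(\mathbf{Cx})_i=f_{\mathbf x}(t_i)$. Let $\mathbf u=\mathbf x-\mathbf z$ and $\mathbf v=\mathbf x+\mathbf z$. The condition $\mathbf{Bu}=0$ says that $f_{\mathbf u}(t)=O(t^{-m_1-1})$ at infinity. Hence

$$f_{\mathbf u}=\frac{R}{Q_{\mathcal T}},\qquad \deg R\le h-1,\qquad u_j=\frac{R(b_j)}{Q_{\mathcal T}'(b_j)}\quad(j\in\mathcal T). \tag{7}$$

If $h\le0$, then $\mathbf u=0$ and (6) is trivial. Assume $h\ge1$.

Let $\beta_1<\dots<\beta_g$ be the nodes indexed by $\mathcal T\setminus\mathcal S$. Then $g-h=m_1-l\ge1$. Set $\epsilon_j=1$ if $\beta_j$ comes from $\mathcal I$, and $\epsilon_j=-1$ otherwise. We call the list $(\beta_j,\epsilon_j)_{j\le h}$ the *head* of the pair.

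We shall show that the pair is certified whenever $\beta_{h+1}$ exceeds a threshold depending only on the head, $k$ and $m_1$. This allows the nodes to be chosen successively. Given $b_1,\dots,b_j$, take $b_{j+1}$ transcendental over $\mathbb Q(b_1,\dots,b_j)$, larger than $2b_j$, and larger than the thresholds of the finitely many heads formed from these nodes.

Define

$$G(t)=\prod_{j\le g}(t-\beta_j),\qquad G_0(t)=\prod_{j\le h}(t-\beta_j),\qquad \gamma=\prod_{j>h}(-\beta_j).$$

Fix the head and let $\beta_{h+1}\to\infty$. Uniformly in the later nodes,

$$\frac{\gamma}{G'(\beta_j)}\to\frac1{G_0'(\beta_j)}\quad(j\le h),\qquad \left|\frac{\gamma}{G'(\beta_j)}\right|\le2^g\beta_j^{1-h}\quad(j>h). \tag{8}$$

The inequality follows from $|\beta_i-\beta_j|\ge\max(\beta_i,\beta_j)/2$ for $i\ne j$. We treat overlapping and disjoint supports separately.

**1) $l\ge1$.** Let $E$ be the real polynomial of degree at most $h-1$ with

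$$E(\beta_j)=-\epsilon_jP(\beta_j)G_0'(\beta_j)\qquad(j\le h).$$

We use the residue argument familiar from the duality of generalized Reed–Solomon codes. Consider

$$\Psi=\gamma\,E\,Q_{\mathcal S}\,\overline R\,f_{\mathbf v}/P,$$

where $\overline R$ has the conjugate coefficients of $R$. Its degree at infinity is at most

$$(h-1)+l+(h-1)-1-(2d-2)=-l-1\le-2.$$

Its residues therefore sum to zero.

The factor $Q_{\mathcal S}$ cancels the poles on the common support. At the node $\beta_j$, the entry of $\mathbf v$ is $\epsilon_j$ times that of $\mathbf u$. By (7), the residue of $Q_{\mathcal S}f_{\mathbf v}$ there is $\epsilon_jR(\beta_j)/G'(\beta_j)$. Consequently

$$\sum_i\lambda_i\overline{f_{\mathbf u}(t_i)}f_{\mathbf v}(t_i)=\sum_{j\le g}w_j|R(\beta_j)|^2, \tag{9}$$

where

$$\lambda_i=\frac{\gamma E(t_i)Q_{\mathcal S}(t_i)Q_{\mathcal T}(t_i)}{P'(t_i)},\qquad w_j=-\frac{\epsilon_j\gamma E(\beta_j)}{P(\beta_j)G'(\beta_j)}.$$

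These coefficients are real and do not depend on the signals.

Put $\|R\|_*^2=\sum_{j\le h}|R(\beta_j)|^2$, which defines a norm on polynomials of degree at most $h-1$. By (8), $w_j\to1$ for $j\le h$. For $j>h$, we have $P(\beta_j)\ge\beta_j^{2d-2}$, and so

$$|w_j||R(\beta_j)|^2\le K_0\,\beta_j^{(1-h)+3(h-1)-(2d-2)}\|R\|_*^2=K_0\,\beta_j^{-2l}\|R\|_*^2.$$

Here $K_0$ depends only on the head and $k$. Beyond a threshold of the required kind, (9) is thus at least $\|R\|_*^2/2$. Since $\mathbf u$ depends linearly on $R$, taking real parts and rescaling $\boldsymbol\lambda$ proves (6).

**2) $l=0$.** Here $h=d$. Use $\xi_j=R(\beta_j)/G_0'(\beta_j)$, $j\le d$, as coordinates for $R$, and put

$$\phi_\pm(t)=\sum_{j\le d:\ \epsilon_j=\pm1}\frac{\xi_j}{t-\beta_j}.$$

By (7) and (8), each node $\beta_j$ with $j>d$ contributes $O(\|\boldsymbol\xi\|/\beta_j)$ to $\gamma f_{\mathbf x}(t_i)$ or $\gamma f_{\mathbf z}(t_i)$. As Hermitian forms in $\boldsymbol\xi$, therefore,

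$$\gamma^2\big(|f_{\mathbf x}(t_i)|^2-|f_{\mathbf z}(t_i)|^2\big)\longrightarrow H_i(\boldsymbol\xi)=|\phi_+(t_i)|^2-|\phi_-(t_i)|^2,$$

uniformly in the later nodes and signs. Positive definiteness is an open condition. It suffices to show that a real combination of the $H_i$ is positive definite.

Suppose that none is. Separating their span from the positive definite cone gives a non-zero positive semidefinite matrix orthogonal to every $H_i$. Thus there are vectors $\boldsymbol\xi^\nu$, not all zero, with $\sum_\nu H_i(\boldsymbol\xi^\nu)=0$ for all $i$.

For real $t$, let $\Phi_\pm(t)=\sum_\nu|\phi^\nu_\pm(t)|^2$. These are rational functions of order $O(t^{-2})$ with disjoint sets of poles. The polynomial $G_0^2(\Phi_+-\Phi_-)$ has degree at most $2d-2$ and vanishes at every $t_i$. Hence

$$\Phi_+-\Phi_-=cP/G_0^2 \tag{10}$$

for some real $c$. We claim that $c=0$.

Let $d_+$ be the number of positive signs in the head. If $d_+\in\{0,d\}$, the left side of (10) does not change sign on the real line. Since $P$ does, $c=0$.

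Otherwise, sum the residues of (10) over the head nodes with positive sign. The residues of $\Phi_+$ sum to zero, and $\Phi_-$ is regular at those nodes. This gives $c\sigma=0$, where

$$\sigma=\sum_{j\le d:\ \epsilon_j=1}\operatorname{Res}_{t=\beta_j}\frac{P(t)}{G_0(t)^2}.$$

Now $\sigma$ is a rational function of $\beta_1,\dots,\beta_d$ with rational coefficients. To see that it is not identically zero, multiply it by the squares of the nodes with negative sign and send those nodes to infinity. Then send the other nodes to zero. Writing the sum of residues as a contour integral shows that the limit is the coefficient of $t^{2d_+-1}$ in $P$, which is positive. Algebraic independence gives $\sigma\ne0$ at our nodes, so $c=0$.

Thus $\Phi_+=\Phi_-$. These functions have no common pole and vanish at infinity, so both are zero. Every $\boldsymbol\xi^\nu$ is then zero, a contradiction. $\blacksquare$

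### C. Proof of Theorem 2

We find pairs of signals near a one-sparse signal whose measurements agree to second order. The main step is to choose how the small entries are divided between the two supports.

Fix $\mathcal T$ of size $2k-1$ and $s\in\mathcal T$. Call a diagonal matrix $\mathbf D$ *balanced* if it has $k-1$ entries $+1$ and $k-1$ entries $-1$ on $\mathcal T\setminus\{s\}$, and zeros elsewhere. For every $\mathbf u\in\mathbb C^{\mathcal T}$, the vectors $(\mathbf D+\mathbf I)\mathbf u$ and $(\mathbf D-\mathbf I)\mathbf u$ are then supported on two fixed $k$-element sets that meet in $s$.

**Lemma 1.** *Let $\mathcal K\subset\mathbb C^{\mathcal T}$ be a real subspace and let $\pi:\mathbb R^{m_2}\to\mathbb R^r$ be linear. Suppose that for every $\mathcal A\subset\mathcal T\setminus\{s\}$ with $|\mathcal A|\le r+1$, some non-zero vector of $\mathcal K$ vanishes on $\mathcal A$. Then $\pi F(\mathbf u,\mathbf{Du})=0$ for some non-zero $\mathbf u\in\mathcal K$ and some balanced $\mathbf D$.*

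*Proof.* We use the parametrization of sign patterns from the Hobby–Rice and necklace bisection theorems [9], [10].

Label $\mathcal T\setminus\{s\}$ by $1,\dots,N$, where $N=2k-2$. For a unit vector $\omega\in\mathbb R^{r+2}$, divide $[0,N]$ into consecutive intervals of lengths $N\omega_i^2$. Consider the step function equal to $\operatorname{sign}\omega_i$ on the $i$th interval, and let $p_a(\omega)$ be its integral over $[a-1,a]$. Each $p_a$ is continuous and odd. Moreover, $|p_a|=1$ for all but at most $r+1$ indices.

For every set $\mathcal A$ in the hypothesis, choose a non-zero $\mathbf u^{\mathcal A}\in\mathcal K$ vanishing on it. There are finitely many of these vectors. After changing their signs, we may assume that one real linear functional is positive on all of them. Define

$$\mathbf u(\omega)=\sum_{|\mathcal A|\le r+1}\ \Big(\prod_{a\in\{1,\dots,N\}\setminus\mathcal A}\max\{|p_a(\omega)|-1+1/k,\ 0\}\Big)\,\mathbf u^{\mathcal A}.$$

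This map is continuous and even. It never vanishes, since the weight of $\mathcal A=\{a:|p_a|<1\}$ is positive. Also,

$$u_a(\omega)=0\quad\text{whenever}\quad|p_a(\omega)|\le1-1/k. \tag{11}$$

Put $v_a(\omega)=\operatorname{sign}(p_a(\omega))\,u_a(\omega)$ for $1\le a\le N$, and let the other entries of $\mathbf v(\omega)$ be zero. Then $\mathbf v$ is odd, and it is continuous by (11).

The Borsuk–Ulam theorem states that a continuous odd map $S^{r+1}\to\mathbb R^{r+1}$ has a zero [12]. Hence, for some $\omega$,

$$\pi F(\mathbf u(\omega),\mathbf v(\omega))=0,\qquad \sum_ap_a(\omega)=0.$$

At most $k-1$ of the $p_a$ exceed $1-1/k$, for otherwise their total would exceed $k(1-1/k)-(k-2)=1$. Likewise, at most $k-1$ lie below $-1+1/k$. By (11), the signs used on the support of $\mathbf v(\omega)$ extend to a balanced $\mathbf D$ with $\mathbf v(\omega)=\mathbf{Du}(\omega)$. $\square$

**1) $L=1$.** Let $s$ index a column of $\mathbf A$ with no zero entry, and put $M=\max(2m_1,1)+m_2$. The case of no measurements is trivial. Define a real-linear map

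$$\Gamma(\mathbf u)=\big(\mathbf{Bu},F(\mathbf u,\mathbf e_s)\big)\in\mathbb R^M,$$

with $\operatorname{Im}u_s$ in place of $\mathbf{Bu}$ when $m_1=0$. The assumptions on $\mathbf A$ make $\Gamma$ surjective, and injective on $\mathbb C\mathbf e_s$. For $m_1=0$, this uses $\Gamma(\mathrm i\mathbf e_s)=(1,0)$.

We claim that there are a set $\mathcal T\ni s$ of size $2k-1$, a balanced $\mathbf D$, and $\mathbf u,\boldsymbol\rho\in\mathbb C^{\mathcal T}$ such that

$$\mathbf u\ne0,\qquad\Gamma(\mathbf u)=0,\qquad\Gamma(\boldsymbol\rho)=-\big(0,F(\mathbf u,\mathbf{Du})\big). \tag{12}$$

Among sets containing $s$, choose $\mathcal T_1$ of maximum cardinality with $\Gamma$ injective on $\mathbb C^{\mathcal T_1}$. Then $|\mathcal T_1|\le M/2\le2k-2$. For every $a\notin\mathcal T_1$, there is a vector $\mathbf u^a\in\ker\Gamma$ supported on $\mathcal T_1\cup\{a\}$ with $u^a_a\ne0$. Adding one index to any set containing $\mathcal T_1$ therefore raises the real dimension of the image by at most one.

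Starting from $\mathcal T_1$, add indices that raise this dimension. Stop when the image is $\mathbb R^M$ or there are $2k-1$ indices.

If the image is $\mathbb R^M$, extend the set arbitrarily to $\mathcal T$ of size $2k-1$. The kernel on $\mathbb C^{\mathcal T}$ is non-zero because $4k-2>M$. Thus (12) holds with any balanced $\mathbf D$.

Otherwise, we have a disjoint union $\mathcal T=\mathcal T_1\cup\mathcal T_2$ of size $2k-1$. The image of $\mathbb C^{\mathcal T}$ has codimension $r=M-2|\mathcal T_1|-|\mathcal T_2|\ge1$. The vectors $\mathbf u^a$, $a\in\mathcal T_2$, form a real basis of $\mathcal K=\ker\Gamma\cap\mathbb C^{\mathcal T}$, and

$$\dim_{\mathbb R}\mathcal K=|\mathcal T_2|=r+4k-2-M\ge r+2. \tag{13}$$

We next show that every coordinate $j\ne s$ maps $\mathcal K$ into a real line in $\mathbb C$. This is clear for $j\in\mathcal T_2$. For $j\in\mathcal T_1\setminus\{s\}$, we use an elementary exchange of the kind found in matroid matching [11].

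If the assertion failed, there would be $a,a'\in\mathcal T_2$ with $u^a_j$ and $u^{a'}_j$ independent over $\mathbb R$. A kernel vector supported on $(\mathcal T_1\setminus\{j\})\cup\{a,a'\}$ is a real combination of $\mathbf u^a$ and $\mathbf u^{a'}$ with zero $j$th entry. It must therefore be zero. This contradicts the maximum cardinality of $\mathcal T_1$.

Vanishing on $r+1$ coordinates other than $s$ thus imposes at most $r+1$ real conditions on $\mathcal K$. By (13), Lemma 1 applies, with $\pi(\mathbf y)$ the class of $(0,\mathbf y)$ modulo $\Gamma(\mathbb C^{\mathcal T})$. This proves (12).

For small $\delta>0$, set

$$\mathbf w=\delta\mathbf u+\delta^2\boldsymbol\rho,\qquad \mathbf x=\tfrac12(\mathbf e_s+\mathbf{Dw}+\mathbf w),\qquad \mathbf z=\tfrac12(\mathbf e_s+\mathbf{Dw}-\mathbf w).$$

Both signals are $k$-sparse and have norm at most one, and $\mathbf{Bx}=\mathbf{Bz}$. By (4) and (12),

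$$|\mathbf{Cx}|^2-|\mathbf{Cz}|^2=\delta F(\mathbf u,\mathbf e_s)+\delta^2\big(F(\boldsymbol\rho,\mathbf e_s)+F(\mathbf u,\mathbf{Du})\big)+O(\delta^3)=O(\delta^3).$$

All the magnitudes have positive limits, so $\Delta(\mathbf x,\mathbf z)=O(\delta^3)$.

Since $\Gamma$ is injective on $\mathbb C\mathbf e_s$, some $a\ne s$ has $u_a\ne0$. One of $x_a,z_a$ is zero, and the other has modulus $\delta|u_a|+O(\delta^2)$. The distance between the signals, even up to global phase, is therefore at least a positive multiple of $\delta$. This proves (a).

*Remark.* For $m_1\ge1$, the argument also gives a conclusion about noiseless recovery. If $\Gamma(\mathbb C^{\mathcal T})=\mathbb R^M$, the implicit function theorem gives exact solutions $\mathbf w=\delta\mathbf u+O(\delta^2)$ in $\mathbb C^{\mathcal T}$ of $\mathbf{Bw}=0$ and $F(\mathbf w,\mathbf e_s+\mathbf{Dw})=0$. Otherwise, $\Gamma(\mathbb C^{\mathcal T_1})$ has codimension $|\mathcal T_2|+r\ge4$. Each functional annihilating it pulls back to $\mathbf u\mapsto\operatorname{Re}(\mathbf{gu})$, with $\mathbf g$ in the row space of $\mathbf A$. Such a $\mathbf g$ vanishes on $\mathcal T_1$ and satisfies $\operatorname{Re}(g_au^a_a)=0$ elsewhere. So, under the assumptions of (a), uniqueness up to phase fails outright, unless the columns can be rescaled so that the row space contains four independent real vectors.

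**2) $L\ge2$.** Choose $\mathcal T$ of size $2k-1$ and $s\in\mathcal T$ so that every row of $\mathbf C$ vanishing at $s$ vanishes on $\mathcal T$. This is immediate if some column has no zero entry. If $n>2^{m_2}(2k-2)$, take $2k-1$ columns with the same zero pattern.

The space $\mathcal K=\ker\mathbf B\cap\mathbb C^{\mathcal T}$ has complex dimension at least $d-1\ge1$. For $\mathbf u,\boldsymbol\rho\in\mathcal K$ with $\mathbf u\ne0$, and a balanced $\mathbf D$, set

$$\mathbf U=[\delta^2\boldsymbol\rho,\ \delta\mathbf u,\ 0,\dots,0],\qquad \mathbf V=[\mathbf e_s,0,\dots,0]+\mathbf{DU}.$$

The signals $\mathbf X=(\mathbf V+\mathbf U)/2$ and $\mathbf Z=(\mathbf V-\mathbf U)/2$ have at most $k$ non-zero rows, and norm at most one for small $\delta$. They satisfy $\mathbf{BX}=\mathbf{BZ}$, $\|\mathbf X-\mathbf Z\|\ge\delta\|\mathbf u\|$, and

$$|\mathbf{CX}|^2-|\mathbf{CZ}|^2=\delta^2\big(F(\boldsymbol\rho,\mathbf e_s)+F(\mathbf u,\mathbf{Du})\big)+\delta^4F(\boldsymbol\rho,\mathbf D\boldsymbol\rho). \tag{14}$$

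In each row, the two magnitudes either both vanish or have a common positive limit. Hence $\Delta=O(\delta^2)$, which excludes $\alpha>1/2$. A related failure of Lipschitz stability in phase retrieval of matrices appears in [8].

Now suppose that $2m_1+m_2\le4k-4$, that is, $m_2\le2d-4$. If $\mathbf{Cu}=0$ for some non-zero $\mathbf u\in\mathcal K$, taking $\boldsymbol\rho=0$ gives $\Delta=0$, and we are done.

Otherwise, $\boldsymbol\rho\mapsto\overline{\mathbf c_s}\circ\mathbf C\boldsymbol\rho$ is injective on $\mathcal K$. Its image lies in $\mathcal W+\mathrm i\mathcal W$, where $\mathcal W=F(\mathcal K,\mathbf e_s)$. Thus $\dim_{\mathbb R}\mathcal W\ge d-1$, and $\mathcal W$ has codimension $r\le d-3$ in $\mathbb R^{m_2}$.

Since $r+1<\dim_{\mathbb C}\mathcal K$, Lemma 1 applies to the quotient map by $\mathcal W$. It gives $\mathbf u\ne0$ and $\mathbf D$ with $F(\mathbf u,\mathbf{Du})\in\mathcal W$. Choose $\boldsymbol\rho$ to cancel the $\delta^2$ term of (14). Then $\Delta=O(\delta^4)$, which excludes $\alpha>1/4$. $\blacksquare$

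### D. Proof of Theorem 3

Choose $k$-element sets $\mathcal I,\mathcal J$ whose intersection $\mathcal S$ has size $d-q$. Their union has size $m_1+q$. There is therefore a matrix $\mathbf U\in\mathbb C^{n\times q}$ of rank $q$, supported on this union, with $\mathbf{BU}=0$. Its column space meets $\mathbb C^{\mathcal S}$ only in zero, because $|\mathcal S|<k$.

Let $\mathbf D$ be diagonal, with entries $1$ on $\mathcal I\setminus\mathcal S$, $-1$ on $\mathcal J\setminus\mathcal S$, and $0$ elsewhere. For $\mathbf W\in\mathbb C^{n\times q}$ with row support in $\mathcal S$, put

$$\mathbf X=\tfrac12(\mathbf W+\mathbf{DU}+\mathbf U),\qquad\mathbf Z=\tfrac12(\mathbf W+\mathbf{DU}-\mathbf U),$$

and append $L-q$ zero columns. These signals are distinct, are supported on $\mathcal I$ and $\mathcal J$, and have the same linear measurements. Their magnitudes agree exactly when every row $\mathbf c$ of $\mathbf C$ satisfies

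$$\operatorname{Re}\big(\mathbf{cW}(\mathbf{cU})^*\big)=-\operatorname{Re}\big(\mathbf{cDU}(\mathbf{cU})^*\big). \tag{15}$$

This is a system of $m_2$ real linear equations in the $2q(d-q)$ real coordinates of $\mathbf W$.

As $\mathbf c$ varies, $\mathbf{cU}$ and the restriction of $\mathbf c$ to $\mathcal S$ can be prescribed independently. The functionals on the left of (15) therefore span the real dual space. Since $m_2\le2q(d-q)$, some choice of $\mathbf C$ makes its $m_2$ functionals independent. Their Gram determinant is thus a non-zero polynomial in the real and imaginary parts of $\mathbf C$. Hence (15) is solvable for almost every $\mathbf C$. Taking $q=\lfloor d/2\rfloor$ gives the last assertion. $\blacksquare$

## References

1. Akçakaya M, Tarokh V. Sparse signal recovery from a mixture of linear and magnitude-only measurements. IEEE Signal Process Lett. 2015; 22(9):1220–1223.
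2. Akçakaya M, Tarokh V. A frame construction and a universal distortion bound for sparse representations. IEEE Trans Signal Process. 2008; 56(6).
3. Wang Y, Xu Z. Phase retrieval for sparse signals. Appl Comput Harmon Anal. 2014; 37(3):531–544.
4. Heinosaari T, Mazzarella L, Wolf MM. Quantum tomography under prior information. Commun Math Phys. 2013; 318(2):355–374.
5. Gao B, Sun Q, Wang Y, Xu Z. Phase retrieval from the magnitudes of affine linear measurements. arXiv:1608.06117.
6. Huang M, Xu Z. Phase retrieval from the norms of affine transformations. arXiv:1805.07899.
7. Davies ME, Eldar YC. Rank awareness in joint sparse recovery. arXiv:1004.4529.
8. Balan R, Dock CB. Lipschitz analysis of generalized phase retrievable matrix frames. arXiv:2109.14522.
9. Hobby CR, Rice JR. A moment problem in $L_1$ approximation. Proc Amer Math Soc. 1965; 16:665–670.
10. Alon N, West DB. The Borsuk–Ulam theorem and bisection of necklaces. Proc Amer Math Soc. 1986; 98:623–628.
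11. Lovász L. Matroid matching and some applications. J Combin Theory Ser B. 1980; 28:208–236.
12. Matoušek J. Using the Borsuk–Ulam Theorem. Springer; 2003.
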